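# Robust matrix completion at the noise level for every low-rank matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider completing a $p\times q$ matrix of rank $r$ from $n$ uniformly sampled entries with heavy-tailed noise and outlying rows and columns. Existing statistical guarantees either require incoherence or scale with the largest entry of the matrix, however small the noise is. We show that both restrictions disappear once a nearly minimal fraction of the matrix is excepted. For symmetric noise of variance $\sigma^2$, a polynomial-time estimator attains the minimax mean squared error $\sigma^2r(p+q)/n$, with no logarithmic factor, on a large submatrix. The fraction of excepted rows and columns is at most a constant multiple of the outlying fraction plus $r(p+q)/n$ times logarithmic factors. Nothing is assumed about the singular vectors or the condition number, and the size of the entries enters only through a logarithm. The result determines the minimax mean absolute error up to logarithmic factors. It extends to symmetric noise without moments, at the cost of one more factor $r$ in the fraction of excepted entries and further logarithms.

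**Keywords** Heavy-tailed noise · Huber loss · Incoherence · Matrix completion · Minimax rates · Non-asymptotic properties

## 1 Introduction

Large data matrices are often incomplete and uneven. Some rows have a much larger scale than others, some patterns involve only a few columns, and some records are wrong. Low rank is the standard structure for filling in such a matrix. One would like the accuracy of the completion to be governed by the rank and by the typical size of the noise alone.

Current theory offers two kinds of guarantees. Write $d=p+q$. The first assumes that all entries are bounded by $a$, and gives a mean squared error of order $\max(\sigma,a)^2rd/n$ up to logarithms (Koltchinskii et al., 2011; Negahban & Wainwright, 2012; Klopp, 2014). Elsener and van de Geer (2018), Fan et al. (2021) and Liu and Weng (2024) treat heavy tails in this framework. These bounds stop improving once $\sigma<a$.

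The second kind gives an error proportional to $\sigma$, but assumes incoherent singular vectors and conditions on the singular values (Keshavan et al., 2010; Chen et al., 2020; Wang & Fan, 2022). Recent results on the optimal sample size for exact recovery also depend on incoherence (Hariri, 2026; Yan et al., 2026). The same division holds for outlying columns: Chen et al. (2016) assume incoherence, and the bounds of Klopp et al. (2017) involve $a$.

Our starting point is the work of Jing, Fang and Tang (2023). They state an error bound for the Huber loss that is proportional to the Huber threshold, involves neither $a$ nor incoherence, and needs no tail condition on the noise. It rests, however, on a spikiness assumption that no matrix satisfies with a dimension-free constant; see Appendix 1. Indeed, no bound free of $a$ can hold for the squared error over all entries. Their experiments use the mean absolute error, which is less sensitive to a few bad entries. This suggests asking whether their bound holds for every low-rank matrix outside a small set of entries, with an estimator that can be computed efficiently.

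The closest result is due to Kelner et al. (2023). They complete 99% of the rows and columns of an arbitrary rank-$r$ matrix from $dr^{1+o(1)}$ observations, up to logarithms. They treat noise as a deterministic perturbation, and their error bound is at least its Frobenius norm. It therefore does not give consistency under random noise. Generalization bounds for arbitrary low-rank matrices go back to Srebro et al. (2004), but using them requires solving a rank-constrained problem.

We make two main contributions. First, for noise with finite variance, we answer the question affirmatively. Both the error and the excepted fraction are linear in $rd/n$, both orders are optimal, and a constant fraction of rows and columns may be outlying. For symmetric noise, it follows that the minimax mean absolute error is
$$\sigma\sqrt{rd/n}+a\,(\varepsilon+rd/n),$$
up to logarithms in the last term, where $\varepsilon$ is the outlying fraction. Second, we obtain a bound at the noise level under the noise assumption of Jing et al. (2023). There the excepted fraction is $r^2d/n$ up to logarithms, and we do not know whether $r^2$ can be replaced by $r$.

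Our algorithm builds on singular value projection (Jain et al., 2010). From Kelner et al. (2023) we take the ideas of truncating residuals on fresh samples and giving up a few rows and columns in each round. The rank of their iterates grows geometrically. We keep it at $2r$ by showing that excess singular vectors must put a constant share of their mass on the rows and columns already lost. The accounting for the resulting deletions follows the filtering principle of robust statistics (Diakonikolas et al., 2019).

Section 2 describes the method, Section 3 gives the guarantees, and Section 4 states the lemmas behind them. Remaining proofs are in the appendices.

For a matrix $A$, we write $s_k(A)$ for its $k$-th singular value, which is zero if $k$ exceeds the rank. We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{\max}$ for the operator, Frobenius, nuclear and entrywise maximum norms, and $A_{I,J}$ for a submatrix. Let $[p]=\{1,\dots,p\}$ and $\ell=10\log d$. The letter $K$ denotes a fixed, sufficiently large absolute constant. The letter $C$ denotes absolute constants that may depend on $K$ and change between lines.

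## 2 Methodology

### 2.1 Matrix completion with outlying rows and columns

Let $(i_u,j_u,\xi_u)$, $u=1,\dots,n$, be independent and identically distributed, with $(i_u,j_u)$ uniform on $[p]\times[q]$. We take $n\le pq$. We observe the locations and the values
$$X_u=M^*_{i_uj_u}+\xi_u .$$

There are also fixed unknown sets $O\subset[p]$ and $O'\subset[q]$ with
$$|O|/p+|O'|/q\le\varepsilon .$$
If $i_u\in O$ or $j_u\in O'$, then $X_u$ is replaced by an arbitrary value. This value may depend on $M^*$ and on the first $u$ triples, but not on later ones.

We divide the sample into $T$ batches. Given $n_0,\dots,n_{T-1}$ with sum at most $n/2$, take consecutive batches whose lengths are independent Poisson variables with these means. If the total length exceeds $n$, which has probability at most $e^{-n/6}$, we return zero. Within a batch, keep only the first record of each entry, and write $X_{ij}$ for its value. Let $\Omega_t$ be the set of locations in batch $t$, and put
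$$\pi_t=1-e^{-n_t/(pq)}\ \ge\ n_t/(2pq).$$

### 2.2 Projected gradient steps with deletion

Let $\psi$ be the odd function with $\psi'(x)=\min\{1,(2-|x|)_+\}$, and let $\psi_c(x)=c\,\psi(x/c)$. Thus $\psi_c$ is the derivative of the Huber loss, averaged over thresholds in $[c,2c]$.

Each round takes a gradient step for this loss and truncates the result to rank $2r$. Before truncating, we delete rows and columns until the truncation is accurate. Each row and column has a counter that accumulates its leverage, and it is deleted when the counter is full.

**Algorithm 1** Robust completion with deletion

*Input:* the rank bound $r$, a balance parameter $\rho>0$, thresholds $\eta_t$, tolerances $\tau_t=2^{T-t}\tau_T$, and a rule for the normalizers $\hat b_t$.

Set $I=[p]$, $J=[q]$ and $M^{(0)}=0$. Set all counters to zero; they are never reset. For $t=0,\dots,T-1$:

1. On $I\times J$, form
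$$\Gamma^{(t)}_{ij}=\pi_t^{-1}\,1\{(i,j)\in\Omega_t\}\,\psi_{\eta_t}(X_{ij}-M^{(t)}_{ij}),\qquad Z^{(t)}=M^{(t)}+\Gamma^{(t)}/\hat b_t .$$
2. While $s_{2r}(Z^{(t)}_{I,J})>\tau_t/4$:
   - Let $U$ and $V$ hold the $2r$ leading left and right singular vectors of $Z^{(t)}_{I,J}$.
   - Add $h\|U_{i\cdot}\|^2$ to the counter of each $i\in I$, and $h\|V_{j\cdot}\|^2$ to that of each $j\in J$. Here $h$ is the largest number that keeps row counters at most $1$ and column counters at most $\rho$.
   - Delete from $I$ and $J$ the indices whose counters have reached these limits.
3. Let $M^{(t+1)}$ be a best approximation of $Z^{(t)}_{I,J}$ of rank at most $2r$.

*Output:* $I$, $J$ and $\hat M=M^{(T)}$, extended by zero outside $I\times J$.

Every pass through step 2 deletes an index. The algorithm therefore computes at most $T+d$ truncated singular value decompositions, each of a sparse matrix plus a matrix of rank at most $2r$.

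### 2.3 Tuning parameters

The tuning uses the constants in Assumptions 1–3 below. Valid bounds on them suffice.

*Noise with finite variance.* Let $\bar\sigma=\sigma$ if the noise is symmetric and independent of the location, and $\bar\sigma=\sigma\ell^{1/4}$ otherwise. Run Algorithm 1 once, with $\rho=p/q$, $\hat b_t=1$ and
$$T=\Big\lceil\log_2\Big(d+\frac{ad}{\sigma}\Big)\Big\rceil,\quad n_t=\frac n4\Big(\frac1T+2^{t-T}\Big),\quad \tau_T=K\bar\sigma\sqrt{\frac{dpq}{n}},\quad \eta_t=\frac{\pi_t\tau_t}{K\sqrt\ell}. \tag{1}$$

*Noise without moments.* Take $n_t=n/(2T)$, write $\pi$ for the common value of $\pi_t$, and set
$$T=\Big\lceil\log_2\Big(d+\frac{ad}{\eta}\Big)\Big\rceil,\qquad \eta_t=2^{T-t}\eta,\qquad \tau_t=\frac{K\eta_t}{\alpha}\sqrt{\frac{\nu d}{\pi}}. \tag{2}$$
The normalizer now estimates the curvature of the expected loss:
$$\hat b_t=\max\Big\{\frac\alpha2,\ \frac1{\pi pq}\sum_{(i,j)\in\Omega_t\cap(I\times J)}\psi_{\eta_t}'(X_{ij}-M^{(t)}_{ij})\Big\}. \tag{3}$$
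Define
$$w=\frac{K^2Tr}{\alpha^2}\sqrt{\frac{\nu d}{\pi pq}},\qquad \gamma=\frac{K\varepsilon}{\alpha}+\frac{K^2w^2}{\alpha^2},\qquad L=\lfloor\log_4(1/\gamma)\rfloor . \tag{4}$$
Run Algorithm 1 on the same batches with $\rho=4^lp/q$ for each $l=-L,\dots,L$. Take $\hat M_{ij}$ from the first run that retains both $i$ and $j$, and set it to zero if there is none. Runs with small $l$ delete few rows, and runs with large $l$ delete few columns.

## 3 Theory

### 3.1 Convergence of the algorithm

Let $I_t$ and $J_t$ be the retained sets after $t$ rounds. The following deterministic result says that the gradient steps need only be accurate outside some rows and columns, which the algorithm does not have to know.

**Proposition 1** *Suppose $\operatorname{rank}(M^*)\le r$ and $1\le t\le T$. Let $B_1\subset\dots\subset B_t\subset[p]$ and $B_1'\subset\dots\subset B'_t\subset[q]$ satisfy*
$$\big\|(Z^{(u)}-M^*)_{I_u\setminus B_{u+1},\,J_u\setminus B'_{u+1}}\big\|\le\tau_u/16 \tag{5}$$
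*for $0\le u<t$. Then*
$$\big\|(M^{(t)}-M^*)_{I_t\setminus B_t,\,J_t\setminus B'_t}\big\|\le\tau_t, \tag{6}$$
$$(p-|I_t|)+\rho\,(q-|J_t|)\le32\,(|B_t|+\rho|B'_t|). \tag{7}$$

*Proof* The truncation in round $t-1$ changes the retained part of $Z^{(t-1)}$ by at most $\tau_{t-1}/4$ in operator norm. Passing to a submatrix does not increase this norm. Hence the left side of (6) is at most $\tau_{t-1}/16+\tau_{t-1}/4\le\tau_t$.

Consider a pass through step 2 in round $u$. By (5), the submatrix of $Z^{(u)}_{I,J}$ outside $B_{u+1}$ and $B'_{u+1}$ has $(r+1)$-th singular value at most $\tau_u/16<s_{2r}(Z^{(u)}_{I,J})/4$. By Lemma 1 in Section 4, at least $1/32$ of the increase of the counters goes to indices in $B_{u+1}$ or $B'_{u+1}$. Over all $t$ rounds, the counters of $B_t$ and $B'_t$ receive at most $|B_t|+\rho|B'_t|$. The left side of (7) is at most the sum of all counters, which proves (7). □

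The losses in (7) do not compound over the rounds.

### 3.2 Statistical properties

The only condition on the matrix is the following.

**Assumption 1** $\operatorname{rank}(M^*)\le r$ and $\|M^*\|_{\max}\le a$, where $r\ge1$.

#### 3.2.1 Noise with finite variance

**Assumption 2** Given its location, the noise has mean zero and variance at most $\sigma^2$, where $\sigma>0$.

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $n\ge CT^2\sqrt\ell\,rd$. Let $\hat M$ be computed with the tuning (1). With probability at least $1-d^{-2}$, there are $G\subset[p]$ and $G'\subset[q]$ such that*
$$\frac{p-|G|}{p}+\frac{q-|G'|}{q}\le33\,\varepsilon+CT^2\sqrt\ell\,\frac{rd}{n}$$
*and*
$$\frac1{pq}\big\|(\hat M-M^*)_{G,G'}\big\|^2\le C\bar\sigma^2\frac dn,\qquad \frac1{pq}\big\|(\hat M-M^*)_{G,G'}\big\|_F^2\le C\bar\sigma^2\frac{rd}{n}.$$

The error on $G\times G'$ depends on neither $a$ nor $\varepsilon$. It has no logarithmic factor for symmetric noise that is independent of the location. Asymmetric or heteroscedastic noise costs a factor $\sqrt\ell$.

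For noiseless data, any $\sigma>0$ is valid. Then 99% of the rows and columns of any rank-$r$ matrix are completed to root mean squared error $\sigma$ from $O(rdT^2\sqrt{\log d})$ observations. This removes the factor $r^{o(1)}$ of Kelner et al. (2023), although their running time is smaller than ours.

#### 3.2.2 Noise without moments

**Assumption 3** The noise is independent of the location and symmetric about zero. For some $\eta>0$, $\alpha\in(0,1]$ and $\nu\in[1/r,1]$,
$$\mathbb P(|\xi|\le\eta)\ge\alpha,\qquad \mathbb E\min(\xi^2/\eta^2,1)\le\nu .$$

The choice $\nu=1$ is always valid. The noise conditions in Theorem 1 of Jing et al. (2023) imply Assumption 3 with $\alpha=c_1^{-2}$, in their notation.

**Theorem 2** *Suppose Assumptions 1 and 3 hold, $\varepsilon\le\alpha/C$, and $n\ge C\alpha^{-6}T^3\nu r^2d$. Let $\hat M$ be computed with the tuning (2)–(4). With probability at least $1-d^{-2}$, there is $\mathcal E\subset[p]\times[q]$ such that*
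$$\frac{|\mathcal E|}{pq}\le C\varepsilon+\frac{CT^3\ell^2}{\alpha^5}\,\frac{\nu r^2d}{n},\qquad \frac1{pq}\sum_{(i,j)\notin\mathcal E}(\hat M_{ij}-M^*_{ij})^2\le CT\ell^2\,\frac{\nu\eta^2}{\alpha^2}\,\frac{rd}{n}.$$

With $\nu=1$, the second bound is the rate stated by Jing et al. (2023), up to logarithms and with the same dependence on $c_1$. It now holds for every low-rank matrix, outside $\mathcal E$.

Smaller values of $\nu$ interpolate between the two theorems. For example, let $r\ge4$, and let the symmetric noise have variance $\sigma^2$ apart from a fraction $1/r$ of gross errors. Then $\eta=\sigma\sqrt r$, $\nu=2/r$ and $\alpha=1/2$ are valid, and both bounds are linear in $r$.

#### 3.2.3 Optimality

The next result follows from a standard hypercube argument (see Tsybakov, 2009). It shows that the error level and both parts of the excepted fraction in Theorem 1 are necessary.

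**Theorem 3** *Let $rd\le n\le pq/2$, $\sigma\le a$ and $\varepsilon\le1$. For any estimator, each of the following holds for some $M^*$ satisfying Assumption 1.*

1. *With $N(0,\sigma^2)$ noise and no outliers, the expected fraction of entries with error at least $(\sigma/3)\sqrt{rd/n}$ is at least $1/8$.*
2. *With no noise and no outliers, the expected fraction of entries with error at least $a$ is at least $rd/(32n)$.*
3. *With no noise and suitable outlying rows, the expected fraction of entries with error at least $a$ is at least $\varepsilon/2-1/d$.*

For $s\in[1,2]$, define the minimax risk
$$R_s=\inf_{\hat M}\ \sup\ \mathbb E\,\frac1{pq}\sum_{i,j}|\hat M_{ij}-M^*_{ij}|^s .$$
The supremum is over matrices satisfying Assumption 1, outliers as in Section 2.1, and symmetric noise that is independent of the location and has variance at most $\sigma^2$.

**Corollary 1** *Under the conditions of Theorem 3,*
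$$\frac1C\Big\{\Big(\frac{\sigma^2rd}n\Big)^{s/2}+a^s\Big(\varepsilon+\frac{rd}n\Big)\Big\}\le R_s\le C\Big\{\Big(\frac{\sigma^2rd}n\Big)^{s/2}+a^s\Big(\varepsilon+\ell^{5/2}\frac{rd}n\Big)\Big\}.$$
*The upper bound is attained in polynomial time.*

At $s=2$ and $\varepsilon=0$, this is the familiar rate $\max(\sigma,a)^2rd/n$. Theorem 1 shows that its factor $a^2$ comes from a fraction of about $rd/n$ of the entries. At $s=1$, the familiar rate yields only $a\sqrt{rd/n}$, whereas the true rate is $\sigma\sqrt{rd/n}+a\,rd/n$ up to logarithms.

All our upper bounds concern Algorithm 1. Whether the nuclear norm estimator of Jing et al. (2023) has similar guarantees remains open.

## 4 Intermediate theoretical results

### 4.1 Leverage of excess singular vectors

The first lemma justifies the deletion rule. It places no bound on the entries in the rows $B$ and the columns $B'$.

**Lemma 1** *Let $U$ and $V$ hold the $2r$ leading singular vectors of a matrix $Z$ with $s_{2r}(Z)>0$. Partition its rows into $G,B$ and its columns into $G',B'$. If $s_{r+1}(Z_{G,G'})\le s_{2r}(Z)/4$, then*
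$$\sum_{i\in B}\|U_{i\cdot}\|^2+\sum_{j\in B'}\|V_{j\cdot}\|^2\ \ge\ \frac r8\ =\ \frac1{32}\big(\|U\|_F^2+\|V\|_F^2\big).$$

### 4.2 Accuracy of the gradient

We use the noise only through two inequalities, required for all real $x$ and conditionally on any location:
$$|\mathbb E\psi_c(x+\xi)-bx|\le\frac{x^2+v_0}{2c},\qquad \mathbb E\psi_c(x+\xi)^2\le2x^2+v . \tag{8}$$

**Lemma 2** *Under Assumption 2, (8) holds with $b=1$ and $v_0=v=\sigma^2$. For symmetric noise independent of the location, its first part holds with $b=\mathbb E\psi_c'(\xi)\in[\mathbb P(|\xi|\le c),1]$ and $v_0=0$. Under Assumption 3 with $c\ge\eta$, its second part holds with $v=5\nu c^2$.*

The next lemma takes the place of a spikiness assumption.

**Lemma 3** *Let $E$ be a fixed matrix indexed by a subset of $[p]$ and a subset of $[q]$, with rank at most $3r$ and $\|E\|\le\tau$. Put $\Gamma_{ij}=\pi^{-1}\delta_{ij}\psi_c(E_{ij}+\xi_{ij})$, where $\delta_{ij}$ is Bernoulli$(\pi)$, $\xi_{ij}$ satisfies (8), and all these variables are independent.*

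*For any $\beta,\beta'>0$, there are sets $H$ and $H'$, determined by $E$ and omitting at most $\beta$ of its rows and $\beta'$ of its columns, such that with probability at least $1-d^{-9}$,*
$$\|(\Gamma-bE)_{H,H'}\|\le C_1\Big\{\frac{r\tau^2}{c\sqrt{\beta\beta'}}+\frac{v_0d}c+\sqrt{\frac{vd}\pi}+\tau\sqrt{\frac{r}{\pi\min(\beta,\beta')}}+\frac{c\sqrt\ell}\pi\Big\}. \tag{9}$$
*Here $C_1$ is an absolute constant that does not depend on $K$.*

### 4.3 Trading rows for columns

The first term of (9) depends on $\beta$ and $\beta'$ only through their product. Theorem 2 exploits this by means of the following observation.

**Lemma 4** *For $l=-L,\dots,L$, let $B_l\subset[p]$ and $B'_l\subset[q]$ have sizes at most $x_lp$ and $y_lq$. Consider the entries $(i,j)$ such that, for every $l$, either $i\in B_l$ or $j\in B'_l$. Their fraction is at most*
$$x_{-L}+y_L+\sum_{l=-L}^{L-1}x_{l+1}y_l .$$

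## Appendix 1: More on the spikiness assumption

Let $M^*\ne0$ have rank $r$. For a matrix $\Delta$, let $\Delta^\perp$ be obtained by projecting off the column space of $M^*$ on the left and its row space on the right. Assumption 3 of Jing et al. (2023) asks that
$$\|\Delta\|_{\max}\le\kappa\|\Delta\|_F/\sqrt{pq}\qquad\text{whenever}\qquad\|\Delta^\perp\|_*\le3\|\Delta-\Delta^\perp\|_* .$$
Their required sample size depends on $\kappa$.

Let $u,v$ be leading singular vectors of $M^*$. Take $\Delta=e_1e_1^\top\pm uv^\top$, with the sign chosen so that $\pm u_1v_1\ge0$. Then
$$\|\Delta^\perp\|_*\le1\le|u^\top\Delta v|\le\|\Delta-\Delta^\perp\|_* .$$
Since $\|\Delta\|_{\max}\ge1$ and $\|\Delta\|_F\le2$, the assumption forces $\kappa\ge\sqrt{pq}/2$.

The exceptional sets in our theorems cannot in general be identified from the data. A matrix with one large entry and zeros elsewhere produces the same data as the zero matrix unless that entry is sampled.

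## Appendix 2: Proofs of the lemmas

**Proof of Lemma 1** Let $s=s_{2r}(Z)$. Write $Z=USV^\top+R$, where $S$ is diagonal with entries at least $s$, $U^\top R=0$, $RV=0$ and $\|R\|\le s$. Let $P_B$ denote the coordinate projection onto $B$, and put
$$A=U^\top P_BU,\qquad A'=V^\top P_{B'}V .$$
The eigenvalues of these matrices lie in $[0,1]$. Let $m$ and $m'$ be the numbers of their eigenvalues that exceed $1/4$. We have
$$U^\top P_GZP_{G'}V=(\mathrm{Id}-A)S(\mathrm{Id}-A')+U^\top P_BRP_{B'}V . \tag{10}$$

Let $W$ and $W'$ be spanned by the eigenvectors of $A$ and $A'$, respectively, with eigenvalue at most $1/4$. The vectors $x\in W'$ with $S(\mathrm{Id}-A')x\in W$ form a space of dimension at least $2r-m-m'$. On this space, the first matrix on the right of (10) multiplies lengths by at least $9s/16$. It therefore has at least $2r-m-m'$ singular values that are at least $9s/16$.

Next, $s_{m+1}(P_BU)\le1/2$ and $s_{m'+1}(P_{B'}V)\le1/2$. By the multiplicative Weyl inequality, the second matrix has at most $m+m'$ singular values above $s/4$.

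By the additive Weyl inequality, the left side of (10) has at least $2r-2(m+m')$ singular values that are at least $5s/16$. The same is then true of $Z_{G,G'}$. The hypothesis gives $2r-2(m+m')\le r$. Hence $\operatorname{tr}A+\operatorname{tr}A'\ge(m+m')/4\ge r/8$. □

**Proof of Lemma 2** Since $\psi_c'$ is $c^{-1}$-Lipschitz,
$$|\psi_c(y+x)-\psi_c(y)-x\psi_c'(y)|\le x^2/(2c).$$
Taking $y=0$ and replacing $x$ by $x+\xi$ gives the first part of (8) under Assumption 2. The second part follows from $|\psi_c(z)|\le|z|$.

For symmetric noise, take $y=\xi$ and use $\mathbb E\psi_c(\xi)=0$. The range of $b$ follows from $1\{|z|\le c\}\le\psi_c'(z)\le1$.

Finally, $|\psi_c(x+\xi)|\le|x|+\frac32\min(|\xi|,c)$, and $\mathbb E\min(\xi^2,c^2)\le\nu c^2$ for $c\ge\eta$. This gives $v=5\nu c^2$. □

**Proof of Lemma 3** We have $\|E\|_F^2\le3r\tau^2$. Omit the rows with squared norm above $3r\tau^2/\beta$ and the columns with squared norm above $3r\tau^2/\beta'$. There are at most $\beta$ and $\beta'$ of them. All matrices below are restricted to the remaining set $H\times H'$.

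The operator norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum. Hence the matrix $(E_{ij}^2)$ has norm at most $3r\tau^2/\sqrt{\beta\beta'}$. The entrywise bound in (8) now gives
$$\|\mathbb E\Gamma-bE\|\le\frac{3r\tau^2}{2c\sqrt{\beta\beta'}}+\frac{v_0d}{2c}.$$

The entries of $\Gamma-\mathbb E\Gamma$ are independent, centered and bounded by $R=3c/\pi$. By (8), their variances sum in every row and every column to at most
$$S^2=\frac1\pi\Big\{\frac{6r\tau^2}{\min(\beta,\beta')}+vd\Big\}.$$
For any such matrix $W$, an absolute constant $C_0$ and every $z>0$,
$$\mathbb P\{\|W\|>C_0(S+R\sqrt z)\}\le de^{-z}.$$
This is Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), applied to the symmetric dilation of $W$. Taking $z=\ell$ proves (9). □

**Proof of Lemma 4** Let $(i,j)$ be such an entry with $i\notin B_{-L}$. Then $j\in B'_{-L}$, so there is a largest $l$ with $j\in B'_l$. Either $l=L$, or $j\notin B'_{l+1}$ and therefore $(i,j)\in B_{l+1}\times B'_l$. □

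## Appendix 3: Proofs of the theorems

For Theorems 1 and 2, extend the sample to an infinite sequence, so that all batches are defined. This changes the output with probability at most $e^{-n/6}$.

The length of batch $t$ and its triples are independent of everything computed before round $t$. By Poisson thinning, the indicators $1\{(i,j)\in\Omega_t\}$ are independent Bernoulli$(\pi_t)$ variables. Given these, the retained noise values are independent. Thus Lemma 3 applies, conditionally on the past, to any submatrix of $M^*-M^{(t)}$ that is determined by the past and avoids $O$ and $O'$. Such a submatrix has rank at most $3r$.

The sample size conditions and $n\le pq\le d^2/4$ imply that $d$ is large and $T\le d$. Under either tuning, $\|M^*\|\le ad\le\tau_0$.

**Proof of Theorem 1** Put $B_0=O$ and $B'_0=O'$. We construct increasing sets $B_t$ and $B'_t$ satisfying (5).

Suppose this has been done for the first $t$ rounds. Let $E$ be the restriction of $M^*-M^{(t)}$ to $(I_t\setminus B_t)\times(J_t\setminus B'_t)$. Then $\|E\|\le\tau_t$, by Proposition 1 if $t\ge1$. Apply Lemma 3 with $c=\eta_t$, $v=\sigma^2$ and
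$$\beta=\beta'=\beta_t:=K^2r\sqrt\ell/\pi_t .$$
Form $B_{t+1}$ and $B'_{t+1}$ by adding the omitted rows and columns.

The first, fourth and fifth terms in the braces of (9) are each at most $\tau_t/K$. For the other two, note that
$$\pi_t\ge\frac n{8pq}\max\Big(\frac1T,2^{t-T}\Big),\qquad\text{and so}\qquad\frac{\bar\sigma^2d}{\pi_t}\le\frac{8\tau_t^2}{K^2}. \tag{11}$$
The third term is therefore at most $3\tau_t/K$. The second is zero in the symmetric case. Otherwise it equals $K\bar\sigma^2d/(\pi_t\tau_t)\le8\tau_t/K$. Thus the right side of (9) is at most $14C_1\tau_t/K\le\tau_t/32$.

In the general case $b=1$. In the symmetric case, (11) and $pq\le d^2/4$ give $\eta_t\ge(\sigma/4)\sqrt{n/(d\ell)}$. By Chebyshev's inequality,
$$0\le1-b\le\sigma^2/\eta_t^2\le16d\ell/n\le1/32,$$
where the last step uses the sample size condition and $T\ge\log_2d$. On $H\times H'$ we have
$$Z^{(t)}-M^*=(\Gamma^{(t)}-bE)-(1-b)E,$$
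so (5) holds for round $t$.

All rounds succeed with probability at least $1-Td^{-9}-e^{-n/6}\ge1-d^{-2}$. By (11), $\sum_t\beta_t\le8K^2T^2r\sqrt\ell\,pq/n$. Hence
$$f:=\frac{|B_T|}p+\frac{|B'_T|}q\le\varepsilon+8K^2T^2\sqrt\ell\,\frac{rd}n .$$

Take $G=I_T\setminus B_T$ and $G'=J_T\setminus B'_T$. Since $\rho=p/q$, dividing (7) by $p$ shows that the deleted fractions sum to at most $32f$. The fractions missing from $G$ and $G'$ therefore sum to at most $33f$. The operator norm bound is (6). The Frobenius bound follows because the error has rank at most $3r$. □

**Proof of Theorem 2** We have $\pi\ge n/(4Tpq)$, and so
$$w^2\le4K^4T^3\nu r^2d/(\alpha^4n). \tag{12}$$
The hypotheses therefore give $\gamma\le1$. From (4),
$$\varepsilon\le\alpha\gamma/K,\qquad w\le\alpha\sqrt\gamma/K,\qquad 2^L\le\gamma^{-1/2}<2^{L+1}. \tag{13}$$
Also $\gamma\ge w^2\ge d/(pq)\ge4/d$, so $2L+1\le\log_2d\le\ell$.

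For $|k|\le L$, put $\beta_k=2^kwp/T$ and $\beta'_k=2^{-k}wq/T$. By (13), both are at most $d$. Using $\nu r\ge1$, we obtain
$$\beta_k\beta'_k=\Big(\frac{Kr\tau_t}{\alpha\eta_t}\Big)^2,\qquad\min(\beta_k,\beta'_k)\ge\frac{\beta_k\beta_k'}d\ge\frac{K^2r}{\alpha^2\pi}. \tag{14}$$

*Step 1: the induction.* Fix the run with $\rho=4^lp/q$. For every $|k|\le L$, we construct increasing sets $B_{t,k}$ and $B'_{t,k}$, starting from $O$ and $O'$, that satisfy (5) and
$$|B_{t,k}\setminus O|\le t\beta_k,\qquad|B'_{t,k}\setminus O'|\le t\beta'_k .$$
Suppose this has been done for $t$ rounds. Let $E_k$ be the restriction of $M^*-M^{(t)}$ to
$$Q_k=(I_t\setminus B_{t,k})\times(J_t\setminus B'_{t,k}).$$
By (6), $\|E_k\|\le\tau_t$ for every $k$. By (7) with $k=l$, the deleted fractions of rows and columns are at most
$$x_l=32\cdot2^lz_l\quad\text{and}\quad y_l=32\cdot2^{-l}z_l,\qquad\text{where } z_l=2^{|l|}\varepsilon+2w . \tag{15}$$
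By (13), both are at most $96\alpha/K$. Thus $Q_l$ contains all but a fraction $195\alpha/K$ of the entries.

*Step 2: the normalizer.* Let $b=\mathbb E\psi'_{\eta_t}(\xi)\ge\alpha$. Define
$$S_1=\frac1{\pi pq}\sum_{(i,j)\in\Omega_t\cap Q_l}\psi'_{\eta_t}(X_{ij}-M^{(t)}_{ij}),\qquad S_2=\frac{|\Omega_t\setminus Q_l|}{\pi pq}.$$
The normalized sum in (3) lies between $S_1$ and $S_1+S_2$. Conditionally on the past, $\mathbb ES_2\le195\alpha/K$. Since $\psi'_{\eta_t}$ is $\eta_t^{-1}$-Lipschitz,
$$|\mathbb ES_1-b|\le\frac{195\alpha}K+\frac{\|E_l\|_F}{\eta_t\sqrt{pq}}\le\frac{197\alpha}K .$$
Here we used $\|E_l\|_F\le\sqrt{3r}\,\tau_t$, (14) and $\beta_l\beta_l'\le pq$.

Each of $S_1$ and $S_2$ is a sum of independent variables in $[0,1/(\pi pq)]$, with total mean at most one. By Chernoff's inequality, each is within $\sqrt{3\ell/(\pi pq)}\le\alpha/K$ of its mean, except with probability $2e^{-\ell}$. On this event, $|\hat b_t-b|\le400\alpha/K$.

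*Step 3: the gradient.* For each $k$, apply Lemma 3 to $E_k$ with $(\beta_k,\beta'_k)$, $c=\eta_t$, $v_0=0$ and $v=5\nu\eta_t^2$. Add the omitted indices to $B_{t,k}$ and $B'_{t,k}$.

By (14), the first and fourth terms in (9) are at most $\alpha\tau_t/K$. The third equals $\sqrt5\,\alpha\tau_t/K$. The fifth is at most $\alpha\tau_t/K$, because $\nu\pi d\ge\nu n/(Td)\ge CT^2\ge\ell$. On $H\times H'$,
$$Z^{(t)}-M^*=\frac{\Gamma^{(t)}-bE_k}{\hat b_t}+\frac{b-\hat b_t}{\hat b_t}E_k .$$
Since $\hat b_t\ge\alpha/2$, its norm is at most $(12C_1+800)\tau_t/K\le\tau_t/16$. This completes the induction. By a union bound over $t$, $k$ and $l$, all steps succeed with probability at least $1-d^{-2}$.

*Step 4: the exceptional set.* Let $\mathcal E$ consist of three groups of entries.

- The entries in outlying rows or columns. Their fraction is at most $\varepsilon$.
- The entries retained by no run. By Lemma 4 and (15), their fraction is at most
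$$C\Big(2^{-L}z_L+\sum_lz_l^2\Big)\le C\big(\varepsilon+2^{-L}w+4^L\varepsilon^2+\ell w^2\big).$$
- For each run, the entries such that, for every $k$, either $i\in B_{T,k}\setminus O$ or $j\in B'_{T,k}\setminus O'$. By Lemma 4, their fraction is at most $2\cdot2^{-L}w+2\ell w^2$ per run.

By (13), $4^L\varepsilon^2\le\varepsilon$. By (13) and (4),
$$\ell\,2^{-L}w\le2\ell w\sqrt{K\varepsilon/\alpha}+2K\ell w^2/\alpha\le\varepsilon+3K\ell^2w^2/\alpha .$$
Hence $|\mathcal E|/(pq)\le C(\varepsilon+\ell^2w^2/\alpha)$, and (12) gives the first claim.

An entry outside $\mathcal E$ takes its value from a run in which it belongs to one of the final sets $Q_k$. By (6), the squared errors on each such set sum to at most $3r\tau_T^2$. There are at most $\ell^2$ such sets over all runs. Since $\tau_T^2\le4K^2T\nu\eta^2dpq/(\alpha^2n)$, the second claim follows. □

**Proof of Theorem 3** Assume $p\ge q$, transposing otherwise. Choose $r$ disjoint groups of $m$ columns. In row $i$, let every entry in group $k$ equal $\delta\theta_{ik}$, where the $\theta_{ik}$ are independent random signs. Set the other entries to zero. This matrix has rank at most $r$.

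Suppose that changing one sign changes the law of the data by at most $1/2$ in total variation. Then any guess of that sign is wrong with probability at least $1/4$. An estimate of an entry with error below $\delta$ determines its sign. Hence the expected fraction of entries with error at least $\delta$ is at least $rm/(4q)$, on average over the signs and so for some choice of them.

For part 1, take $m=\lfloor q/r\rfloor\ge q/(2r)$ and $\delta=(\sigma/2)\sqrt{rp/n}$. Then $(\sigma/3)\sqrt{rd/n}\le\delta\le a$. Changing one sign gives Kullback–Leibler divergence $2nm\delta^2/(pq\sigma^2)\le1/2$. Pinsker's inequality gives the required bound in total variation.

For part 2, take $\delta=a$ and $m=\lfloor pq/(2n)\rfloor\ge pq/(4n)$. Then $rm\le q$, and the entries carrying a given sign are all unobserved with probability at least $1/2$. Moreover, $rm/(4q)\ge rd/(32n)$.

For part 3, let each of $\lfloor\varepsilon p\rfloor$ outlying rows be constant, with value $a$ times an independent random sign. Let the other rows be zero, and record every observation as zero. The matrix has rank at most one, and the data carry no information on the signs. The expected fraction is at least $\lfloor\varepsilon p\rfloor/(2p)\ge\varepsilon/2-1/d$. □

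**Proof of Corollary 1** The lower bound follows from Theorem 3, since $1/d\le rd/n$.

For the upper bound, apply Theorem 1 with $\max(\sigma,a/d)$ in place of $\sigma$, so that $T\le\ell$. Clip the entries of $\hat M$ to $[-a,a]$. Jensen's inequality bounds the contribution of $G\times G'$ by $C\{\max(\sigma,a/d)^2rd/n\}^{s/2}$, and every other entry has error at most $2a$. The enlargement of $\sigma$ and the failure event each contribute at most $Ca^s/d\le Ca^srd/n$. If the sample size condition of Theorem 1 fails, the zero estimator satisfies the bound. □
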